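# Conditional Independence Testing with One-Bit Witnesses: Optimal Sample Complexity and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from a discrete distribution $P_{ABC}$, we ask how hard it is to detect conditional dependence that survives when $A$ and $C$ are each reduced to one bit. The two reductions are unknown, but they may not depend on $B$. The question arises from the lower bound of Seyfried, Mishra, Sen and Tomamichel (COLT 2026), whose instances for large $B$ hide the dependence in a new pair of bits for every value of $B$.

We determine the sample complexity up to constant factors, for all alphabet sizes. We also give a polynomial-time tester whose sample complexity is, up to logarithms, the same formula with sums of alphabet sizes replaced by products. Under the noisy XOR hypothesis, its exponents are optimal among polynomial-time testers. For three alphabets of size $d$ and a constant threshold, general conditional independence testing takes $\widetilde\Theta(d^{7/4})$ samples. The one-bit problem takes $\Theta(d)$ samples, and its polynomial-time exponent is $3/2$ under the hypothesis.

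**Keywords:** Conditional Independence Testing, Sample Complexity, Statistical–Computational Gaps

## 1. Introduction

A conditional independence tester receives samples of $(A,B,C)$, with alphabet sizes $d_A\ge d_C$ and $d_B$. It must decide whether $A$ and $C$ are independent within every *stratum* $B=b$. In $\ell_1$ distance, the cost of this task is known up to logarithms, and it is attained in polynomial time.

The hardest known instances for large $d_B$ have a simple form. In every dependent stratum, the table $P_{AC|b}$ is a function of one bit of $A$ and one bit of $C$. These bits are drawn afresh for each $b$, so what a tester learns about them in one stratum is useless in the next. Often, however, the relevant features are common to all strata, and only the sign and strength of their association vary. What is the cost of testing in that case?

We measure such dependence by

$$\Delta_{\rm bit}(P):=\max_{f,g}\ \big\|P_{XBY}-P_{X|B}P_BP_{Y|B}\big\|_1,\qquad X=f(A),\quad Y=g(C),$$

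where $f$ and $g$ take values in $\{\pm1\}$. The answer has two versions, depending on the running time allowed. For $\circ\in\{+,\times\}$, let

$$\Phi_\circ:=\max\Bigg\{\underbrace{\frac{d_A^{1/2}(d_B\circ d_C)^{1/2}}{\varepsilon^2}}_{\Phi_\circ^{(1)}},\ \underbrace{\frac{d_A^{2/3}(d_B\circ d_C)^{1/3}}{\varepsilon^{4/3}}}_{\Phi_\circ^{(2)}},\ \underbrace{\min\bigg\{\frac{d_B^{7/8}(d_A\circ d_C)^{1/8}}{\varepsilon},\frac{d_B^{6/7}(d_A\circ d_C)^{1/7}}{\varepsilon^{8/7}}\bigg\}}_{\Phi_\circ^{(3)}}\Bigg\}.$$

We show that $\Phi_+$ governs unrestricted testers and, under a standard hardness assumption, $\Phi_\times$ governs efficient ones.

**Prior work:** Canonne et al. (2018) gave an $\ell_1$ tester and partial lower bounds, which Seyfried et al. (2026) completed.

**Theorem 1 (Canonne et al., 2018; Seyfried et al., 2026)** *Up to logarithms, conditional independence testing in $\ell_1$ distance has sample complexity*

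$$\max\Bigg\{\underbrace{\frac{(d_Ad_Bd_C)^{1/2}}{\varepsilon^2},\frac{(d_Ad_B)^{2/3}d_C^{1/3}}{\varepsilon^{4/3}}}_{\text{Regime I}},\ \underbrace{\frac{d_B^{3/4}(d_Ad_C)^{1/2}}{\varepsilon}}_{\text{Regime II}},\ \underbrace{\min\bigg\{\frac{d_B^{7/8}(d_Ad_C)^{1/4}}{\varepsilon},\frac{d_B^{6/7}(d_Ad_C)^{2/7}}{\varepsilon^{8/7}}\bigg\}}_{\text{Regime III}}\Bigg\}.$$

Since $\Delta_{\rm bit}$ is at most the $\ell_1$ distance, this is also an upper bound for our problem. Another is obtained by running an amplified binary tester on every pair $(f,g)$, at $O(d_A+d_C)$ times the binary cost. For fixed $f$ and $g$, weighted conditional covariances underlie the tests of Shah and Peters (2020) and Scheidegger et al. (2022). We know of no earlier study of the sample complexity for $\Delta_{\rm bit}$.

Our hardness assumption belongs to the line begun by Feige (2002) and Alekhnovich (2003). Bresler and Harbuzova (2026) formulate it for small bias, and Mao (2026) gives low-degree evidence for it. Barak and Moitra (2016) connected 3-XOR to a gap in tensor completion. Our efficient tester borrows from the semirandom refutation algorithms of Abascal et al. (2021) and Hsieh et al. (2023).

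**Our Results:** Throughout, $d_A\ge d_C\ge2$, $d_B\ge1$, and $\varepsilon$ is at most a small absolute constant.

**Result 1 (Optimal sample complexity)** *Distinguishing conditional independence from $\Delta_{\rm bit}(P)\ge\varepsilon$ takes $\Theta(\Phi_+)$ samples.*

**Result 2 (Efficient tester)** *There is a tester that runs in time $\mathrm{poly}(d_A,d_B,d_C,1/\varepsilon)$ and uses $O(\Phi_\times\log^2(d_Ad_Bd_C))$ samples. The logarithms can be dropped if $d_B\ge d_Ad_C$ or $d_A\ge d_Bd_C$.*

**Result 3 (Matching computational lower bound)** *Assume the noisy XOR hypothesis (Hypothesis 3). Fix integers $k_A\ge k_C\ge1$, $k_B\ge1$, $k_\varepsilon\ge0$ and a real $\delta>0$. There is $\varepsilon_1>0$ such that, for*

$$d_A=2s^{k_A},\qquad d_B=s^{k_B},\qquad d_C=2s^{k_C},\qquad \varepsilon=\varepsilon_1s^{-k_\varepsilon},\qquad s\to\infty,$$

*no polynomial-time tester uses at most $s^{-\delta}\Phi_\times$ samples.*

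Results 1 and 2 are unconditional. Even in polynomial time, Regime II disappears and the exponents of $d_Ad_C$ in Regime III are halved. Moreover, $\Phi_\times/\Phi_+=\Omega(\min\{d_B,d_C\}^{1/8})$, so the two answers separate whenever all three alphabets are large.

| | $\ell_1$ distance | $\Delta_{\rm bit}$, polynomial time | $\Delta_{\rm bit}$, unrestricted |
|---|---|---|---|
| $d_A=d_B=d_C=d$ | $d^{7/4}$ | $d^{3/2}$ | $d$ |
| $d_A=d_C=d,\ d_B\ge d^4$ | $d_B^{6/7}d^{4/7}$ | $d_B^{6/7}d^{2/7}$ | $d_B^{6/7}d^{1/7}$ |

Table 1: Sample complexities for small constant $\varepsilon$, omitting logarithms. Optimality of the middle column is conditional.

**Organization of the paper:** Section 2 defines the problem, and Section 3 explains the ideas. Appendix A lists the tools we cite. Appendices B and C prove the upper and lower bounds.

## 2. Formal Problem Definitions and Notations

Write $p_b=P_B(b)$ and $\mathrm{Cov}_b(f,g)=\mathrm{Cov}(f(A),g(C)\mid B=b)$. For two signs, the $\ell_1$ distance from the product of the marginals equals the absolute covariance. The following therefore agrees with the definition above.

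**Definition 2 (One-bit dependence)**

$$\Delta_{\rm bit}(P)=\max_{f:\mathcal A\to\{\pm1\},\ g:\mathcal C\to\{\pm1\}}\ \sum_bp_b\,|\mathrm{Cov}_b(f,g)|.$$

By convexity, allowing all $[-1,1]$-valued features gives the same maximum. Taking indicator features shows that $\Delta_{\rm bit}(P)=0$ exactly when $A$ and $C$ are conditionally independent given $B$.

**Problem 1 (One-bit conditional independence testing)** *Given $N$ i.i.d. samples from an arbitrary $P_{ABC}$, distinguish $\Delta_{\rm bit}(P)=0$ from $\Delta_{\rm bit}(P)\ge\varepsilon$ with probability at least $2/3$.*

A *$k$-XOR equation of bias $\gamma$* for a secret $z\in\{\pm1\}^s$ consists of a uniform $k$-subset $I\subseteq[s]$ and a sign with conditional mean $\gamma\prod_{i\in I}z_i$.

**Hypothesis 3 (Noisy XOR)** *Fix $k\ge3$ and $\delta>0$. Let $s^{-O(1)}\le\gamma\le1/2$ and $m\gamma^2\le s^{k/2-\delta}$. Consider distinguishing $m$ independent equations of bias $\gamma$, for a uniform secret, from $m$ equations of bias zero. Every polynomial-time algorithm has error bounded away from zero as $s\to\infty$.*

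**General Notation:** The set of *literals* on $h$ variables is $\mathcal L_h=[h]\times\{\pm1\}$. A vector $u\in\{\pm1\}^h$ gives the literal $(i,\sigma)$ the value $u(i,\sigma)=\sigma u_i$. We also allow $u=0$. The *overlap* of two sign vectors is $\langle u,u'\rangle/h$. We write $x_S=\prod_{i\in S}x_i$ and $(L)_\ell=L(L-1)\cdots(L-\ell+1)$. Densities are relative to the uniform distribution, and $\|\cdot\|$ is the spectral norm.

## 3. Overview of Techniques

### 3.1. Overview of the Upper Bounds

Two samples from one stratum yield a triple $(a,b,c)$ with a sign. Under conditional independence the sign is fair, whatever the triple. Otherwise it correlates with $f(a)w_bg(c)$, where $w_b$ is the sign of $\mathrm{Cov}_b(f,g)$. This is a 3-XOR problem whose triples have an arbitrary distribution.

If $d_B$ is large, we remove $w_b$ by multiplying two such observations, which takes four samples from the stratum. The total signal is at least of order $\min\{N\varepsilon^2,(N\varepsilon)^4/d_B^3\}$. The noise, maximized over $2^K$ candidate witnesses, is $O(\sqrt{K\min\{N,d_B\}})$.

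Searching over the products $f(a)g(c)$ gives $K=d_A+d_C$. Searching over all sign functions of $(a,c)$ gives $K=d_Ad_C$, and this larger search has an efficient approximation. A large $d_A$ is treated similarly. When no alphabet dominates, the efficient tester uses a spectral certificate.

### 3.2. Overview of the Lower Bounds

The first term comes directly from planted XOR. The main difficulty is the third.

#### 3.2.1. CONSTRUCTION OF HARD INSTANCES

We use tables with density $1+\alpha u(a)+\beta v(c)$, where $\alpha,\beta=\pm\frac12$ vary with the stratum and $u,v$ are shared. As in Diakonikolas and Kane (2016) and Canonne et al. (2018), heavier dummy strata mask the rare strata with four samples.

Sharing $u$ creates a leak. Any two samples from a dependent stratum give a noisy 2-XOR equation in $u$, and pairs are far more common than quadruples. Seyfried et al. (2026) cancel such one-sided terms *between* the two hypotheses, using product tables that are uniform in one coordinate. To keep $u$ secret, we must cancel them *within* the dependent instance.

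We do this with product tables whose $A$-marginal is the empirical distribution of $L$ random symbols. Their moments are polynomials in $1/L$. Extrapolating from $L=1,\dots,J$ to $L=\infty$, as in the generalized jackknife (Schucany et al., 1971), cancels the leak exactly in every stratum with at most $J$ samples.

#### 3.2.2. BOUNDING THE DISTINGUISHING ADVANTAGE

For $J=3$, a second moment computation gives Result 1. For large $J$, all remaining dependence on the secrets, up to negligible error, involves at least two values of $u$ and two of $v$. Such data can be generated from XOR equations of high arity, which gives Result 3.

## Conclusion

Requiring one pair of bits to witness the dependence in all strata lowers the sample complexity polynomially. Under Hypothesis 3, efficient testers can obtain only part of this saving. We leave open the analogous problem for $\max_{f,g}I(f(A):g(C)|B)$, and the tradeoff between $\Phi_+$ and $\Phi_\times$ in subexponential time.

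## Appendix A. Extended Preliminaries

Call $Y$ *subgaussian* if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$ for all real $\lambda$. A sum of $m$ independent fair signs, divided by $\sqrt m$, is an example.

**Fact 4** *If $Y,Y'$ are independent and subgaussian and $0\le\lambda<1$, then*

$$\mathbb Ee^{\lambda YY'}\le\mathbb Ee^{\lambda^2Y^2/2}\le(1-\lambda^2)^{-1/2}.$$

For the second inequality, write $e^{\lambda^2Y^2/2}=\mathbb E_\zeta e^{\lambda Y\zeta}$ with $\zeta$ standard normal, and average over $Y$ first.

**Fact 5 (Alon and Naor, 2006)** *For a matrix $W$, let $\|W\|_{\infty\to1}=\max\phi^\top W\psi$ over sign vectors $\phi,\psi$. A number between $\|W\|_{\infty\to1}$ and $2\|W\|_{\infty\to1}$ can be computed in polynomial time.*

**Fact 6 (Tropp, 2012; Tropp, 2015, Theorem I)**

*(i) Let $H_i$ be fixed $d\times d'$ matrices with $\|\sum H_iH_i^\top\|,\|\sum H_i^\top H_i\|\le\tau$. For independent fair signs $\sigma_i$, we have $\Pr[\|\sum\sigma_iH_i\|\ge x]\le(d+d')e^{-x^2/(2\tau)}$.*

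*(ii) For independent, centered, symmetric $D\times D$ random matrices $X_b$, with $D\ge2$,*

$$\mathbb E\Big\|\sum_bX_b\Big\|=O\Big(\sqrt{\log D}\,\Big\|\sum_b\mathbb EX_b^2\Big\|^{1/2}+\log D\,\big(\mathbb E\max_b\|X_b\|^2\big)^{1/2}\Big).$$

We also use the Poisson Poincaré inequality (Klaassen, 1985): if $X\sim\mathsf{Poi}(\lambda)$, then $\mathrm{Var}\,F(X)\le\lambda\,\mathbb E(F(X+1)-F(X))^2$.

Testers that draw $\mathsf{Poi}(O(N))$ samples are stopped after a sufficiently large constant multiple of $N$ samples. This adds at most $0.01$ to the error.

## Appendix B. Upper Bound Proofs

**Theorem 7** *Problem 1 can be solved with $O(\Phi_+)$ samples. It can be solved in polynomial time with the number of samples stated in Result 2.*

### B.1. Construction of the Test Statistics

Take a sample $(a,b,c)$ and an independent *partner* $c'\sim P_{C|b}$. Toss a fair sign $\sigma$. Put $\tilde c=c$ if $\sigma=1$, and $\tilde c=c'$ otherwise. We call $(a,b,\tilde c,\sigma)$ a *signed sample*. Under conditional independence, $\sigma$ is independent of $(a,b,\tilde c)$. In general,

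$$\mathbb E[\sigma f(a)g(\tilde c)\mid b]=\tfrac12\mathrm{Cov}_b(f,g).\tag{1}$$

We describe the first statistic abstractly, because it is used twice. Let $r\in\{2,4\}$. There are $n$ independent groups, with counts $N_i\sim\mathsf{Poi}(\lambda_i)$ and $\sum_i\lambda_i=N$. Put $m_i=\lfloor N_i/r\rfloor$. Given $N_i$, group $i$ provides $2m_i$ i.i.d. pairs $(\omega,\sigma)\in\Omega\times\{\pm1\}$ from a law $Q_i$.

Let $Y_i,Y_i'\in\mathbb R^\Omega$ be the sums of $\sigma e_\omega$ over the first and the last $m_i$ pairs. For $\mathcal F\subseteq\{\pm1\}^\Omega$, define

$$W=\sum_{i:\,m_i\ge1}\frac{Y_iY_i'^\top}{m_i},\qquad Z=\max_{\phi,\psi\in\mathcal F}\phi^\top W\psi,\qquad M=\min\{n,N\}.$$

**Lemma 8** *Suppose that $|\mathcal F|\le2^K$ with $1\le K\le4M$. Suppose also that, for a large enough absolute constant $C_1$,*

$$\min\{N\varepsilon^2,\ (N\varepsilon)^r/n^{r-1}\}\ge C_1\sqrt{KM}.\tag{2}$$

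*Each of the following holds with probability at least $0.98$.*

*(i) If $\sigma$ is fair and independent of $\omega$ under every $Q_i$, then $Z\le30\sqrt{KM}$.*

*(ii) If $\sum_i\lambda_i|\mathbb E_{Q_i}[\sigma\phi(\omega)]|\ge N\varepsilon/2$ for some $\phi\in\mathcal F$, then $Z\ge10^4\sqrt{KM}$.*

The second statistic is a refutation certificate. Put $R=\sqrt{d_Ad_Bd_C}$ and $\Lambda=\log(d_Ad_Bd_C)$. For a list of signed triples, let

$$\mathrm{val}=\max_{f,w,g}\sum_i\sigma_if(a_i)w_{b_i}g(c_i),$$

where $f,w,g$ are sign vectors.

**Lemma 9** *Suppose that $d_A,d_B,d_C\le R\le N$. For any list of at most $N$ signed triples, a number $\overline{\mathrm{val}}\ge\mathrm{val}$ can be computed in polynomial time. If the triples are fixed and the signs are independent and fair, then $\overline{\mathrm{val}}=O(\Lambda\sqrt{NR})$ with probability at least $0.9$.*

### B.2. Bounding the Sample Complexity

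**Proof of Theorem 7.** In the first two cases, $N$ is a large constant times $\Phi_\circ$, and $\Omega$ is a product of two alphabets. For $\circ=+$, let $\mathcal F$ consist of the rank-one sign patterns. For $\circ=\times$, let it consist of all sign patterns, so that Fact 5 approximates $Z$ within a factor of two.

*Case 1: $K:=d_A\circ d_C\le2d_B$.* Draw $\mathsf{Poi}(N)$ samples and group them by $b$. Disjoint pairs within a stratum give independent signed samples. This is the setting of Lemma 8 with $n=d_B$, $r=4$ and $\Omega=\mathcal A\times\mathcal C$.

Since $d_BK\le2d_A(d_B\circ d_C)$, the term $\Phi^{(1)}_\circ$ ensures $N\varepsilon^2\ge C_1\sqrt{d_BK}$. In particular, $K\le4M$. The two entries of $\Phi^{(3)}_\circ$ make $(N\varepsilon)^4/d_B^3$ exceed $C_1\sqrt{Kd_B}$ and $C_1\sqrt{KN}$, respectively. Either suffices for (2). If $\Delta_{\rm bit}\ge\varepsilon$, then by (1) the pattern $\phi=f\otimes g$ satisfies (ii). Thresholding $Z$, or its approximation, solves the problem.

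*Case 2: $K:=d_B\circ d_C\le2d_A$.* Draw two independent streams, of $\mathsf{Poi}(N)$ and $\mathsf{Poi}(2N)$ samples. Each sample in the first stream takes as its partner the next unused sample with the same $b$ in the second.

First imagine that missing partners are supplied from $P_{C|b}$. We then have $\mathsf{Poi}(N)$ i.i.d. signed samples. Grouping them by $a$ gives Lemma 8 with $n=d_A$, $r=2$ and $\Omega=\mathcal B\times\mathcal C$. The terms $\Phi_\circ^{(1)}$ and $\Phi_\circ^{(2)}$ give (2) and $K\le4M$. If $\Delta_{\rm bit}\ge\varepsilon$, let $w_b$ be the sign of $\mathrm{Cov}_b(f,g)$. Then $\mathbb E[\sigma f(a)w_bg(\tilde c)]\ge\varepsilon/2$, so $\phi=w\otimes g$ satisfies (ii).

The actual tester fills in missing partners arbitrarily. For independent $X\sim\mathsf{Poi}(\lambda)$ and $X'\sim\mathsf{Poi}(2\lambda)$,

$$\mathbb E(X-X')_+\le\mathbb E\,2^{X-X'}=1.$$

So at most $100d_B$ partners are missing, with probability at least $0.99$. Each changes $Z$ by at most $2$. The total change is at most $200K\le400\sqrt{KM}$, and the two hypotheses remain separated by more than a factor of two.

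For $\circ=+$, one of these two cases always applies.

*Case 3: $\circ=\times$ and neither case applies.* Now all alphabets have size at most $R$. Draw $N=C_2\Lambda^2R/\varepsilon^2$ samples for a large constant $C_2$, pair them within strata, and reject if $\overline{\mathrm{val}}\ge N\varepsilon/8$. Under conditional independence, Lemma 9 applies after conditioning on the triples.

Suppose instead that $\Delta_{\rm bit}\ge\varepsilon$, and take $f,w,g$ as above. Given the stratum counts $N_b$, their sum in the definition of $\mathrm{val}$ has mean $\frac12\sum_b\lfloor N_b/2\rfloor|\mathrm{Cov}_b(f,g)|$ and variance at most $N$. In turn, $\sum_bN_b|\mathrm{Cov}_b(f,g)|$ has mean at least $N\varepsilon$ and variance at most $N$. By Chebyshev's inequality, with probability at least $0.9$,

$$\mathrm{val}\ge N\varepsilon/4-d_B-O(\sqrt N)\ge N\varepsilon/8.\qquad\blacksquare$$

### B.3. Remaining Proofs of the Upper Bounds

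**Proof of Lemma 8.** (i) With probability at least $0.99$ we have $\sum N_i\le2N$, and then at most $M$ groups have $m_i\ge1$. Condition on the counts and on all the $\omega$'s. Each term of $\phi^\top W\psi$ is now a product of two independent subgaussian variables. By Fact 4,

$$\mathbb E\exp(\lambda\,\phi^\top W\psi)\le e^{M\lambda^2}\qquad(0\le\lambda\le1/2).$$

Take $\lambda=\frac14\sqrt{K/M}$. A union bound gives $\Pr[Z>30\sqrt{KM}]\le4^Ke^{K/16-15K/2}<0.01$.

(ii) Put $\theta_i=\mathbb E_{Q_i}[\sigma\phi(\omega)]$. Then $\phi^\top W\phi$ has mean $\mu=\sum_i\theta_i^2\,\mathbb Em_i$, and $\mathbb Em_i=\Omega(\min\{\lambda_i,\lambda_i^r\})$.

Either the groups with $\lambda_i\ge1$ or those with $\lambda_i<1$ contribute at least $N\varepsilon/4$ to $\sum\lambda_i|\theta_i|$. In the first case, Cauchy–Schwarz gives $\sum\lambda_i\theta_i^2\ge N\varepsilon^2/16$ over those groups. In the second, Hölder's inequality gives

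$$\sum\lambda_i^r\theta_i^2\ge\sum(\lambda_i|\theta_i|)^r\ge(N\varepsilon/4)^r/n^{r-1}.$$

By (2), $\mu=\Omega(C_1\sqrt{KM})$.

Given $m_i\ge1$, the $i$-th term has variance at most $(1+m_i\theta_i^2)^2-m_i^2\theta_i^4=1+2m_i\theta_i^2$. The Poincaré inequality gives

$$\mathrm{Var}\,m_i\le\lambda_i\Pr[r\text{ divides }N_i+1]=\mathbb E\big[N_i\mathbf 1\{r\text{ divides }N_i\}\big]\le r\,\mathbb Em_i.$$

Hence $\mathrm{Var}(\phi^\top W\phi)\le M+6\mu$. For large $C_1$, Chebyshev's inequality gives $Z\ge\mu/2\ge10^4\sqrt{KM}$ with probability at least $0.98$. $\blacksquare$

**Proof of Lemma 9.** We split off frequent pairs as in Abascal et al. (2021), and reweight as in Hsieh et al. (2023). We give the details because we need unequal alphabets and the square-root dependence on $N$.

Put $\tau=N/R$ and $D=d_Ad_C$. We divide the list into three parts and add their certificates.

The first part consists of the triples whose pair $(a,b)$ occurs more than $\tau$ times. There are at most $R$ such pairs. Sum the signs into a matrix $H$ whose rows are these pairs and whose columns are the values of $c$. This part has value at most $\|H\|_{\infty\to1}$, which Fact 5 approximates. Hoeffding's inequality and a union bound over at most $4^R$ pairs of sign vectors give $\|H\|_{\infty\to1}\le4\sqrt{NR}$ with probability at least $0.99$. The second part consists of the remaining triples with a frequent pair $(b,c)$, and is treated in the same way.

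In the third part, let stratum $b$ contain $m_b$ triples, and let $Y_b=\sum_i\sigma_ie_{a_i}e_{c_i}^\top$ be their signed matrix. Each row and each column of $Y_b$ receives at most $\tau$ triples. Define

$$\eta_b=\frac1{m_b+N/d_B},\qquad X_b=\eta_b\sum_{i\ne i'}\sigma_i\sigma_{i'}\,e_{(a_i,c_{i'})}e_{(a_{i'},c_i)}^\top,$$

where the sum is within stratum $b$. The matrices $X_b$ are independent, centered and symmetric. For $\phi=f\otimes g$, Cauchy–Schwarz gives

$$\Big(\sum_b|f^\top Y_bg|\Big)^2\le2N\sum_b\eta_b(f^\top Y_bg)^2\le2N\Big(d_B+\phi^\top\sum_bX_b\,\phi\Big).\tag{3}$$

For fair signs, the products $\sigma_i\sigma_{i'}$ with $i<i'$ are orthonormal. Also, any matrix $(e_xe_y^\top+e_ye_x^\top)^2$ is diagonal with trace at most $4$. Thus $\Sigma:=\sum_b\mathbb EX_b^2$ is diagonal, is computable from the triples, and has trace at most $2d_B$.

Set $\Gamma=\Sigma+(d_B/D)I$ and $\widetilde X_b=\Gamma^{-1/2}X_b\Gamma^{-1/2}$. Since $\phi^\top\Gamma\phi\le3d_B$, inequality (3) yields the certificate

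$$\Big[2N\Big(d_B+3d_B\Big\|\sum_b\widetilde X_b\Big\|\Big)\Big]^{1/2}.\tag{4}$$

It remains to bound the norm. From $\Gamma^{-1}\preceq(D/d_B)I$ and $\Sigma\preceq\Gamma$, we get $\|\sum_b\mathbb E\widetilde X_b^2\|\le D/d_B$.

If the terms $i=i'$ are restored, the sum defining $X_b$ becomes $Y_b\otimes Y_b^\top$ with its columns permuted. The restored terms have norm at most $\tau$. Hence $\|X_b\|\le(d_B/N)(\|Y_b\|^2+\tau)$. Fact 6(i) and a union bound give $\mathbb E\max_b\|Y_b\|^4=O(\tau^2\Lambda^2)$, and so

$$\big(\mathbb E\max_b\|\widetilde X_b\|^2\big)^{1/2}=O(D\tau\Lambda/N)=O\big(\Lambda\sqrt{D/d_B}\big).$$

By Fact 6(ii) and Markov's inequality, $\|\sum_b\widetilde X_b\|=O(\Lambda^2\sqrt{D/d_B})$ with probability at least $0.99$. On this event, (4) is $O(\Lambda\sqrt{NR})$. $\blacksquare$

## Appendix C. Lower Bound Proofs

**Theorem 10** *(a) Problem 1 requires $\Omega(\Phi_+)$ samples. (b) Under Hypothesis 3, the conclusion of Result 3 holds.*

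### C.1. Construction of Hard Instances

Put $h_A=\lfloor d_A/2\rfloor$ and $h_C=\lfloor d_C/2\rfloor$. We work on $\mathcal L_{h_A}\times[d_B]\times\mathcal L_{h_C}$, with sign vectors $u,w,v$ for the three coordinates. There is one instance for each term of $\Phi_\circ$.

**Instance 1.** The dependent distribution has density $1+\varepsilon u(a)w_bv(c)$. It satisfies $\mathrm{Cov}_b(u,v)=\varepsilon w_b$, so $\Delta_{\rm bit}\ge\varepsilon$. The null distribution is uniform.

The other two instances share a template. Let $q\in(0,1]$ be a constant specified below. Put $C_0=400/q$ and assume $\varepsilon\le1/C_0$. Divide the domain into $n+1$ groups, and set

$$\kappa=\min\{N/n,\ 1/2\},\qquad t=C_0\varepsilon N/n.$$

The last group has mass $10N$, spread uniformly. Independently, each other group is a *dummy* of mass $1$ with probability $\kappa$, and is otherwise *light*, of mass $t$. Let $P$ be the normalization of this measure.

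We observe a Poisson process whose intensity is the unnormalized measure. Given their number, its points in random order are i.i.d. from $P$. There are at least $N$ points except with probability $e^{-6N}$, so we can run an $N$-sample tester on them.

**Instance 2.** Here $n=h_A-1$ and $q=1$. Group $i$ consists of the triples with $a=(i,\pm1)$. Dummy groups are uniform. Light groups have density $1+u(a)w_bv(c)$, where $u$ is uniformly random. The null instance has $w=0$, and is a product distribution.

**Instance 3.** Here $n=d_B-1$, and the groups are the strata. Fix an integer $J\ge3$. For $L\in[J]$ and $\ell\ge0$, define

$$\lambda_L=\prod_{L'\in[J]\setminus\{L\}}\frac{L}{L-L'},\qquad\chi_\ell(x)=\sum_{\substack{\emptyset\ne S\subseteq[\ell]\\|S|\text{ even}}}2^{-|S|}x_S.$$

Choose $q=q(J)>0$ so small that $q':=(1-q)/(2J)$ satisfies $q|\lambda_L|2^L\le q'$ for all $L$. Each light stratum independently receives one of the following tables.

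1. **Signal**, with probability $q$. Draw $\alpha,\beta$ independently and uniformly from $\{\pm\frac12\}$. Use the density $1+\alpha u(a)+\beta v(c)$.
2. **$A$-decoy of size $L$**, with probability $q'$ for each $L\in[J]$. Fill $L$ slots with literals $a_1,\dots,a_L$ of joint density
$$1-(q/q')\lambda_L\,\chi_L\big(u(a_1),\dots,u(a_L)\big).$$
Let $A$ be the literal in a uniformly chosen slot. Let $C$ be uniform and independent of $A$.
3. **$C$-decoy of size $L$**, defined symmetrically using $v$, again with probability $q'$ for each $L$.

The slot densities have mean one and values in $[0,2]$. A dummy stratum draws its table by the same procedure with $u=v=0$. Every decoy is a product table. If $u=0$, the signal tables are products too, so this gives a null instance for every $v$.

**Lemma 11** *In Instances 2 and 3, for any sign vectors, $\Delta_{\rm bit}(P)\ge\varepsilon$ with probability at least $1-e^{-10N}-e^{-qn/16}$.*

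### C.2. Bounding the Distinguishing Advantage

We describe each of the first $n$ groups by a *record*, from which its points can be generated. A record consists of the number of points $j$, a *pattern* $\pi$, and two lists of literals. The lists are evaluated by two *secrets* $U$ and $V$, and we write $x$ and $y$ for their vectors of values.

In Instance 2, $U=w\otimes v$, the pattern is trivial, and the second list is empty. A point $((i,\sigma),b,(i',\sigma'))$ is recorded as the literal $((b,i'),\sigma\sigma')$. The omitted sign $\sigma$ is fair and independent of the record. We average over $u$, and put $r=2$.

In Instance 3, $(U,V)=(u,v)$ and $\pi=(\pi_A,\pi_C)$ is a pair of partitions of $[j]$. In an $A$-decoy, $\pi_A$ records which points used the same slot. In every other table, $\pi_A$ consists of singletons. The first list has one literal for each block of $\pi_A$. The partition $\pi_C$ and the second list are defined symmetrically. We put $r=4$.

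**Lemma 12** *Given the secrets, the records are i.i.d. Given $j$, the pattern has a law $\nu_j$ that depends neither on the secrets nor on whether the group is a dummy. Given $(j,\pi)$, the literals are uniform in a dummy group and have density $1+G_{j,\pi}(x,y)$ in a light group. Here $G_{j,\pi}$ is a multilinear polynomial with the following properties.*

*(i) It takes values in $[-1,2^j]$ when its arguments lie in $[-1,1]$.*

*(ii) Each monomial $x_Sy_T$ has $|S|$ and $|T|$ even, and not both zero.*

*(iii) It vanishes for $j<r$.*

*(iv) In Instance 3, for $j\le J$, each monomial has $|S|\ge2$ and $|T|\ge2$.*

In the next two lemmas, we assume $t\le\min\{\kappa,1/10\}$ and write

$$\mathsf{snr}=nt^{2r}/\kappa.$$

**Lemma 13** *Fix $V$. Let $U$ be a random sign vector, and let $\rho$ be its overlap with an independent copy. Suppose that $\sqrt{K'}\rho$ is subgaussian and that $\mathsf{snr}/K'$ is below a small absolute constant. Then the laws of the $n$ records under $(U,V)$ and $(0,V)$ are within total variation distance $0.1$.*

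**Lemma 14** *Assume Hypothesis 3. Let $U=z^{\otimes p}$ and $V=z^{\otimes p'}$ for a uniform $z\in\{\pm1\}^s$. Let $p,p',J,\delta>0$ and an even $k_0$ be fixed. Suppose that every monomial of $G_{j,\pi}$ with $j\le J$ has $p|S|+p'|T|\ge k_0$, and that*

$$n,\ 1/t\le s^{O(1)},\qquad\kappa n\to\infty,\qquad nt^{J+1}\to0,\qquad\mathsf{snr}\le s^{k_0/2-\delta}.$$

*Then no polynomial-time algorithm distinguishes the records under $(U,V)$ and $(0,0)$ with error tending to zero.*

**Proof of Theorem 10.** Suppose that a tester uses $N=\theta\,\Phi_\circ$ samples.

For (a), let $\circ=+$ and $J=3$, and suppose that $\theta$ is below a small absolute constant. If $n$ is bounded in Instance 2 or 3, the corresponding term is $O(\Phi_+^{(1)})$ and Instance 1 covers it. We may therefore assume that $n$ is large enough for Lemma 11 to fail with probability at most $0.02$.

For (b), let $\circ=\times$, and assume without loss of generality that $\delta<1/2$. Taking the majority of $\lceil\log s\rceil$ runs and adding unused samples, we may assume that the tester has error $o(1)$ and that $\theta=\Theta(s^{-\delta/2})$. Set $J=\lceil2\max\{k_A,k_B\}/\delta\rceil$ and $\varepsilon_1=q(J)/400$.

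*The first term is largest.* Use Instance 1. For (a), draw $u,w,v$ uniformly, and let $\rho_u,\rho_w,\rho_v$ be their overlaps with independent copies. Both $\sqrt{h_A}\,\rho_u$ and $\sqrt{\max\{d_B,h_C\}}\,\rho_w\rho_v$ are subgaussian. By Fact 4, the $\chi^2$-divergence from the null satisfies

$$1+\chi^2=\mathbb E(1+\varepsilon^2\rho_u\rho_w\rho_v)^N\le\Big(1-\frac{N^2\varepsilon^4}{h_A\max\{d_B,h_C\}}\Big)^{-1/2}=1+O(\theta^2).$$

This contradicts the success of the tester.

For (b), put $k=k_A+k_B+k_C$. Take $O(N)$ equations of arity $k$ and bias $\varepsilon$ on $k$ blocks of $s$ variables each. Keep the constant fraction that have one variable in each block. Read the first $k_A$ indices as the variable of $a$, the next $k_B$ as $b$, and the rest as the variable of $c$. Choose the signs of $a$ and $c$ uniformly, subject to their product being the sign of the equation.

This samples Instance 1, with $u,w,v$ tensor products of blocks of the secret. Bias zero gives the uniform distribution. Since $N\varepsilon^2=O(s^{k/2-\delta/2})$, the tester contradicts Hypothesis 3.

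*The second term is largest.* Use Instance 2, and put $K=d_B\circ d_C$. The inequality $\Phi_\circ^{(2)}\ge\Phi_\circ^{(1)}$ gives $K\le\varepsilon^4d_A$, and hence $\Phi_\circ\le d_A$. Therefore

$$t\le\kappa=N/n=O(\theta),\qquad\mathsf{snr}=C_0^4\varepsilon^4N^3/n^2=O(\theta^3K).$$

For (a), draw $w,v$ uniformly and apply Lemma 13 with $K'=\max\{d_B,h_C\}=\Omega(K)$. For (b), take $w=z^{\otimes k_B}$ and $v=z^{\otimes k_C}$. By Lemma 12(ii), Lemma 14 applies with $p=k_B+k_C$ and $k_0=2p$.

*The third term is largest.* Use Instance 3, and put $K=d_A\circ d_C$. Since $\Phi_\circ^{(1)}\ge\sqrt{d_BK/2}/\varepsilon^2$, comparing the two terms gives $K=O(d_B)$. Thus $t=O(\theta(K/d_B)^{1/8})=O(\theta)$. Together with $t\le N/n$, this gives $t\le\kappa$. Moreover,

$$\mathsf{snr}=O\Big(\frac{\varepsilon^8N^8}{d_B^7}+\frac{\varepsilon^8N^7}{d_B^6}\Big)=O(\theta^7K).$$

For (a), fix $v$, draw $u$ uniformly, and apply Lemma 13 with $K'=h_A=\Omega(K)$. For (b), take $u=z^{\otimes k_A}$ and $v=z^{\otimes k_C}$. By Lemma 12(iv), Lemma 14 applies with $k_0=2(k_A+k_C)$.

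In both applications of Lemma 14, we have $K=\Theta(s^{k_0/2})$, and the choice of $J$ ensures $nt^{J+1}\to0$. On the other hand, Lemma 11 shows that the tester distinguishes the records, with advantage above $1/4$ in (a) and with error $o(1)$ in (b). This is the required contradiction. $\blacksquare$

### C.3. Remaining Proofs of the Lower Bounds

**Proof of Lemma 11.** In Instance 2, count every light group as a signal group. By Chernoff bounds, with the stated probability there are at most $10N$ dummies and at least $qn/4$ signal groups. As $tn\le N$, the total mass is then at most $21N$. The signal groups therefore have probability at least $qnt/(84N)\ge4\varepsilon$ under $P$.

In Instance 2, the pair $(B,C)$ is uniform. Hence $\mathrm{Cov}_b(u,v)=\mathbb E[u(A)v(C)\mid b]$, which is $w_b$ times the probability of the signal groups.

In a signal stratum of Instance 3, the means of $u(A)$, $v(C)$ and $u(A)v(C)$ are $\alpha$, $\beta$ and $0$. So $|\mathrm{Cov}_b(u,v)|=1/4$. In both cases, $\Delta_{\rm bit}\ge\varepsilon$. $\blacksquare$

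**Proof of Lemma 12.** In Instance 2, averaging over the group's own sign gives

$$1+G_j(x)=\tfrac12\prod_{i\le j}(1+x_i)+\tfrac12\prod_{i\le j}(1-x_i),$$

and all the claims follow.

Consider Instance 3. The type of table and the choices of slots are independent of the secrets, so the law of the pattern is too. In a decoy of size $L$, a given partition with $\ell$ blocks has probability $(L)_\ell/L^j$. Averaging over the unused slots, the $\ell$ observed literals have density $1-(q/q')\lambda_L\chi_\ell$.

Put $e_{j,\ell}=\sum_{L=1}^J\lambda_L(L)_\ell/L^j$. Let $\pi_A$ and $\pi_C$ have $\ell$ and $\ell'$ blocks. Summing over the types of table gives

$$\begin{aligned}\frac{\nu_j(\pi)}{q}\,G_{j,\pi}(x,y)={}&\mathbf 1\{\ell=\ell'=j\}\Big(\mathbb E_{\alpha,\beta}\prod_{i\le j}(1+\alpha x_i+\beta y_i)-1\Big)\\&-\mathbf 1\{\ell'=j\}\,e_{j,\ell}\,\chi_\ell(x)-\mathbf 1\{\ell=j\}\,e_{j,\ell'}\,\chi_{\ell'}(y).\end{aligned}\tag{5}$$

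The expectation equals $\sum2^{-|S|-|T|}x_Sy_T$, summed over disjoint sets $S,T\subseteq[j]$ of even size. This proves (ii). Claim (i) holds because $1+G_{j,\pi}$ is a convex combination of functions with values in $[0,2^j]$.

Now let $1\le\ell\le j\le J$. The expression

$$\frac{(L)_\ell}{L^j}=L^{-(j-\ell)}\prod_{i=1}^{\ell-1}\Big(1-\frac iL\Big)$$

is a polynomial in $1/L$ of degree $j-1<J$, with constant term $\mathbf 1\{\ell=j\}$. The $\lambda_L$ are the Lagrange weights for evaluating at $0$ from the nodes $1,\frac12,\dots,\frac1J$. Hence $e_{j,\ell}=\mathbf 1\{\ell=j\}$.

For $j\le J$, the right side of (5) therefore vanishes unless $\ell=\ell'=j$. In that case the two $\chi$ terms remove exactly the monomials with $S=\emptyset$ or $T=\emptyset$. What remains has $S,T$ disjoint, nonempty and of even size, which requires $j\ge4$. This proves (iii) and (iv). $\blacksquare$

For the next two proofs, let $\xi_j$ be the probability that a group is light, given that it has $j$ points. Comparing the Poisson probabilities gives

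$$\xi_j\le et^j/\kappa,\qquad\Pr[j]\,\xi_j\le t^j/j!.\tag{6}$$

Given only $(j,\pi)$, the literals have density $1+\xi_jG_{j,\pi}(x,y)$.

**Proof of Lemma 13.** Write

$$H(x,y):=G_{j,\pi}(x,y)-G_{j,\pi}(0,y)=\sum_S\widehat H_S(y)\,x_S.$$

By Lemma 12, $|H|\le2^{j+1}$, only even $|S|\ge2$ occur, and $H=0$ for $j<r$. For $j\ge r$ we have $\xi_j\le et\le1/2$.

Let $\mathcal R_U$ be the likelihood ratio of one record under $(U,V)$ against $(0,V)$. Let $x'$ be the values of the first list under a second secret $U'$. The terms linear in $H$ have mean zero, so

$$\mathbb E_{0,V}[\mathcal R_U\mathcal R_{U'}]=1+\mathbb E\left[\frac{\xi_j^2\,H(x,y)H(x',y)}{1+\xi_jG_{j,\pi}(0,y)}\right],$$

where the literals on the right are uniform. The denominator is at least $1/2$ and does not involve the first list.

For uniform literals, $\mathbb E[x_Sx'_{S'}]=\mathbf 1\{S=S'\}\rho^{|S|}$. Averaging $H(x,y)H(x',y)$ over the first list thus gives $\sum_S\widehat H_S(y)^2\rho^{|S|}$. By Parseval's identity, this lies in $[0,4^{j+1}\rho^2]$. Using (6),

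$$\mathbb E_{0,V}[\mathcal R_U\mathcal R_{U'}]\le1+\frac{8e\rho^2}{\kappa}\sum_{j\ge r}\frac{(4t^2)^j}{j!}=1+O\Big(\frac{\rho^2t^{2r}}\kappa\Big).$$

For $n$ records, it follows that $1+\chi^2\le\mathbb E\exp(O(\mathsf{snr})\rho^2)$. By Fact 4, this is at most $1.01$ when $\mathsf{snr}/K'$ is small enough. The claim follows since total variation distance is at most $\frac12\sqrt{\chi^2}$. $\blacksquare$

Lemma 14 needs equations of several arities for the same secret, with repeated indices allowed. Call an equation *free* if its indices form a uniform tuple in $[s]^k$, and its sign has mean $\gamma z_{i_1}\cdots z_{i_k}$. We obtain such equations by multiplying pairs of longer ones. This is the classical resolution step, which Bresler and Harbuzova (2026) developed into average-case reductions.

**Lemma 15** *Assume Hypothesis 3. Fix even $k_0\le k_1$ and $\delta>0$. Let $s^{-O(1)}\le\gamma\le1/4$ and $M\gamma^2=O(s^{k_0/2-\delta})$. Suppose we are given $M$ independent free equations of each even arity in $[k_0,k_1]$, all for one uniform secret. No polynomial-time algorithm distinguishes bias $\gamma$ from bias zero with error tending to zero.*

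**Proof.** First draw the equality pattern of the indices of each required equation. Suppose that the arity is $k$ and that exactly $k'$ classes of the pattern have odd size. Then $k'$ is even, and the equation can be completed from one ordinary $k'$-XOR equation. Assign its indices to the odd classes in random order, give the other classes uniformly random distinct unused indices, and keep its sign.

Such a pattern has at most $(k+k')/2$ classes, so this case has probability $O(s^{(k'-k)/2})$. By Markov's inequality, with probability $1-o(1)$ we need at most

$$D_{k'}:=s^{k'/2-\delta/2}/\gamma^2$$

ordinary equations of each even arity $k'\in[0,k_1]$. In particular, none are needed if $D_{k'}<1$.

To supply them, take $k^*$-XOR equations of bias $\sqrt\gamma$ on $2s$ variables, where $k^*$ is a large constant. Use a separate batch of $m=\lceil s^{k^*/2-\delta/8}/\gamma\rceil$ equations for each $k'$. Hypothesis 3 applies to the union of the batches.

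In the batch for $k'$, keep the constant fraction of equations with exactly $k'/2$ indices in $[s]$. Bucket them by their indices outside $[s]$. There are $\Theta(s^{k^*-k'/2})$ buckets, which exceeds $m$ when $k^*$ is large. The number of buckets with at least two equations therefore has mean

$$\Theta\big(m^2/s^{k^*-k'/2}\big)=\Theta(s^{\delta/4}D_{k'}).$$

Its variance is at most its mean, since multinomial counts are negatively associated.

Multiply the first two equations in each such bucket. Keep the product if their index sets inside $[s]$ are disjoint, which has probability $1-o(1)$. These inside sets are uniform and independent of the buckets, and no equation is reused. The retained products are thus independent $k'$-XOR equations on $[s]$. Their bias is $\gamma$, or zero if the input had bias zero. Whenever $D_{k'}\ge1$, there are at least $D_{k'}$ of them with probability $1-o(1)$. $\blacksquare$

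**Proof of Lemma 14.** Replace $G_{j,\pi}$ by zero for $j>J$. This changes the law of the records by at most $n\Pr[\mathsf{Poi}(t)>J]\le nt^{J+1}=o(1)$ in total variation. We generate the modified records from free equations.

Draw $(j,\pi)$, which requires no knowledge of the secrets. If $G_{j,\pi}=0$, output uniform literals. Otherwise $r\le j\le J$. Write $G_{j,\pi}=\sum\widehat G(S,T)x_Sy_T$, and let $\|\widehat G\|_1$ be the sum of the absolute coefficients. By Lemma 12(i), $\|\widehat G\|_1\le8^J$.

Choose $(S,T)$ with probability $|\widehat G(S,T)|/\|\widehat G\|_1$. It now suffices to draw literals with density $1+\gamma'x_Sy_T$, where

$$\gamma'=\xi_j\|\widehat G\|_1\operatorname{sign}\widehat G(S,T),\qquad|\gamma'|\le\gamma:=e\,8^Jt^r/\kappa=O(t)=o(1).$$

Take a new free equation of bias $\gamma$ and arity $p|S|+p'|T|$. This arity is even, bounded, and at least $k_0$. Multiply its sign by an independent sign of mean $\gamma'/\gamma$, and call the result $\sigma$. Cut its indices into tuples of lengths $p$ and $p'$, and use these as the variables of the literals in $S$ and $T$. Choose the signs of those literals uniformly, subject to their product being $\sigma$. Draw all other literals uniformly.

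The resulting density is $1+\gamma'\sigma z_{i_1}\cdots z_{i_k}=1+\gamma'x_Sy_T$, as required. If the equations have bias zero, all literals are uniform, which is the law under $(0,0)$. The procedure runs in polynomial time, with real probabilities approximated to exponentially small error.

The expected number of records with $j\ge r$ is at most $n(\kappa+t^r)\le2\kappa n$. So $M=\lceil4\kappa n\rceil$ equations of each arity suffice with probability $1-o(1)$. Finally,

$$M\gamma^2=O(nt^{2r}/\kappa)=O(s^{k_0/2-\delta}).$$

A distinguisher for the records would therefore contradict Lemma 15. $\blacksquare$
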